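# Limit Laws for Spectral Statistics of Rescaled Sample Correlation Matrices with Ill-Conditioned Populations

Claude

*Autonomous unpublished manuscript*

*Abstract:* We study linear spectral statistics of $R^{-1}\widehat R_n$ for data with independent components when $p/n\to\rho\in(0,\infty)$. Yin, Li, Tian and Zheng (2022) stated a central limit theorem assuming that five functionals of $R$ converge. Assuming a finite fourth moment and boundedness of two of these functionals, we determine all limit laws. They are in general not Gaussian. If $\rho<1$ and the kurtosis exceeds one, this boundedness is also necessary for tightness. Under their assumptions and the same kurtosis condition, we give a necessary and sufficient condition for their Gaussian limit, and show that it can fail. Finally, for $\rho<1$, eight moments and smooth compactly supported test functions, we expand the statistics up to $o_P(1)$ whenever $\|R\|\operatorname{tr}R^{-1}=o(n^2)$. At order $n^2$, where the Marčenko–Pastur law can fail, the expansion holds up to $O_P(1)$.

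*Key words and phrases:* Central limit theorem, ill-conditioning, linear spectral statistic, non-Gaussian limit, rescaled sample correlation matrix.

## 1. Introduction

Let $\widehat R_n$ be the sample correlation matrix of $n$ observations from a $p$-dimensional population with covariance matrix $\Sigma$ and positive definite correlation matrix $R$. Tests of a hypothesized value of $R$, starting with Kullback (1967), use the eigenvalues of $R^{-1}\widehat R_n$. When $R$ is nearly singular, $R^{-1}$ amplifies the errors in the sample variances. This paper describes the effect of that amplification.

### 1.1. Existing literature

Central limit theorems (CLTs) for linear spectral statistics (LSS) of $\widehat R_n$ are due to Gao et al. (2017) for $R=I$, Mestre and Vallet (2017) for Gaussian data, and Yin, Zheng and Zou (2023) for general $R$ of bounded norm. Li et al. (2024) found the sharp tail condition for $R=I$.

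The rescaled matrix was studied by Yin, Li, Tian and Zheng (2022), henceforth YLTZ. Chen, Zheng and Zou (2024) treated $\widehat R_nM$ with $\|R\|$, $\|M\|$ and $\|M^{-1}\|$ bounded. Zhao (2026) allowed arbitrary $R$ for the Gaussian log determinant. That statistic does not see the amplification, because $\log\det R^{-1}$ is an additive constant.

### 1.2. Our contributions

(I) Under a fourth moment and a weaker condition on $R$ than that of YLTZ, we find the limit laws of the LSS (Theorems 1 and 2).

(II) For kurtosis above one, we characterize tightness among all sequences $R$ when $\rho<1$. Under the assumptions of YLTZ, we also characterize the validity of their Gaussian limit (Theorem 3). Example 2 shows that their Theorem 2 needs an additional hypothesis.

(III) For $\rho<1$, eight moments and compactly supported test functions, we go beyond tightness. Theorem 4 admits condition numbers up to order $n^2$, and includes populations for which the Marčenko–Pastur (M–P) law fails.

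Sections 2 and 3 state the results, Section 4 gives examples, and Section 5 concludes. The proofs follow as Supplementary Material.

## 2. Limit Laws

**Assumption 1.** $y_j=\mu+[\operatorname{diag}\Sigma]^{1/2}\Gamma x_j$ for $j\le n$, where $\Gamma$ is a real $p\times p$ matrix with $\Gamma\Gamma^T=R$.

**Assumption 2.** The entries of the $x_j$ are i.i.d. copies of a fixed variable with mean $0$, variance $1$ and fourth moment $3+\beta<\infty$.

**Assumption 3.** $p/n\to\rho\in(0,\infty)$.

Put $N=n-1$ and $\rho_N=p/N$. Let $S$ be the unbiased sample covariance matrix of the $x_j$, and let $F$ be the M–P law of index $\rho_N$. Define
$$W(g)=\operatorname{tr}g(R^{-1}\widehat R_n)-p\int g\,dF,\qquad W_0(g)=\operatorname{tr}g(S)-p\int g\,dF .$$
Eigenvalues may leave the support of $F$. We therefore take $g$ in $\mathcal F=C^\infty(0,\infty)$ if $\rho<1$, and in $\mathcal F=C^\infty(\mathbb R)$ if $\rho\ge1$.

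Let $\gamma_k=\Gamma^Te_k$, $\tilde\gamma_k=\Gamma^{-1}e_k$, and $[t]=\Gamma^{-1}\operatorname{diag}(t)\Gamma=\sum_kt_k\tilde\gamma_k\gamma_k^T$. The ratio of the $k$th sample variance to its population value is $v_k=\gamma_k^TS\gamma_k$. With
$$K=[v-1],\qquad A=[v^{-1/2}],\qquad T=T(v)=A^TA,$$
the matrix $R^{-1}\widehat R_n$ has the same eigenvalues as $TS$. Writing $\circ$ for the Hadamard product, set
$$a_R=\frac{\operatorname{tr}(R^{-1}R^{\circ3})}p,\qquad d_R=\frac{\operatorname{tr}R^2}p,\qquad a_\Gamma=\frac1p\sum_{k,i}\Gamma_{ki}^3(\Gamma^{-1})_{ik}.$$
Assumption 6 of YLTZ takes $\Gamma=R^{1/2}$. It requires convergence of these three quantities and of $c_\Gamma=p^{-1}\sum\Gamma_{ki}^4$ and $h_R=p^{-1}\sum(R^{-1})_{kl}R_{kl}\Gamma_{ki}^2\Gamma_{li}^2$.

Define $g_k$ by $g(1+\rho_N+2\sqrt{\rho_N}\cos\alpha)=g_0+2\sum_{k\ge1}g_k\cos k\alpha$. For $t>0$ and $\vartheta=(t-1)/\sqrt{\rho_N}$, let
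$$\psi_g(t)=\begin{cases}\sum_{k\ge1}g_k\vartheta^k,&|\vartheta|\le1,\\ g\big(t+\frac{\rho_Nt}{t-1}\big)-g_0-\sum_{k\ge1}g_k\vartheta^{-k},&|\vartheta|>1.\end{cases}$$
This is the shift caused by a deterministic population spike $t$ (Wang, Silverstein and Yao (2014)). Here the spikes are random and depend on $S$. The dependence produces the constant
$$\ell(g)=(2+\beta a_\Gamma)(\sqrt{\rho_N}\,g_1+2g_2).$$

**Theorem 1.** *Suppose that Assumptions 1–3 hold, $a_R=O(1)$ and $g\in\mathcal F$. Then $W(g)=-\rho_N^{-1/2}g_1\operatorname{tr}K+O_P(1)$. If also $d_R=o(n)$, then*
$$W(g)=W_0(g)+\operatorname{tr}\psi_g(T(v))-\ell(g)+o_P(1).\tag{2.1}$$

Let $\zeta_k\sim N(1_{\{k\text{ even}\}}+\beta1_{\{k=2\}},\,2k+\beta1_{\{k=1\}})$ be independent. For analytic $g$, $W_0(g)$ converges jointly to $\sum_{k\ge1}g_k\zeta_k$ (Bai and Silverstein (2004); Zheng, Bai and Yao (2015), Theorem 2.2).

Let $\Omega$ be a symmetric $p\times p$ matrix, independent of the $\zeta_k$, with independent centered Gaussian entries. Their variance is $1/n$ above the diagonal and $(2+\beta)/n$ on it. Put $v_k^*=1+\gamma_k^T\Omega\gamma_k$ and
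$$X_g=\rho_N^{-1/2}g_1\operatorname{tr}\Omega+\sum_{k\ge2}g_k\zeta_k+\operatorname{tr}\psi_g(T(v^*))-\ell(g).$$

**Theorem 2.** *Suppose that Assumptions 1–3 hold and $a_R=O(1)$.*

*(i) If $d_R=O(1)$, then for finitely many $g\in\mathcal F$ the vectors $(W(g))$ and $(X_g)$ are tight, and the bounded Lipschitz distance between their laws tends to zero.*

*(ii) If $d_R\to\infty$ and $\beta>-2$, then $W(g)/\sigma_n\Rightarrow N(0,\lim g_1^2)$ for $g\in\mathcal F$, where $\sigma_n^2=2d_R+\beta p^{-1}\sum_i(\Gamma^T\Gamma)_{ii}^2$.*

In this notation, with all parameters at their limits, the limit in YLTZ is Gaussian with variance $2(d_R-1)g_1^2+2\sum_{k\ge2}kg_k^2$ and mean
$$\sum_{k\ge1}g_{2k}+\tfrac{\sqrt\rho}4g_1\{2a_R-2+\beta(3c_\Gamma+h_R-4a_\Gamma)\}+g_2\big\{a_R-3+\beta\big(1-2a_\Gamma+\tfrac{c_\Gamma+h_R}2\big)\big\}.\tag{2.2}$$
Each of the three matrices $(R^{-1}\circ R^{\circ j})R^{\circ(3-j)}$, $j=0,1,2$, has trace $pa_R$. Let $pb_R$ be the largest of all their eigenvalues.

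**Theorem 3.** *Suppose that Assumptions 1–3 hold and $\beta>-2$.*

*(i) Let $\rho<1$ and let $R$ be arbitrary. Then $W(g)$ is tight for all $g\in\mathcal F$ if and only if $a_R+d_R=O(1)$.*

*(ii) Under Assumption 6 of YLTZ, their Gaussian limit holds for all $g\in\mathcal F$ if and only if $b_R\to0$.*

Thus, for $\rho<1$ and $\beta>-2$, Theorem 2(i) describes every joint limit law that the family $W(g)$, $g\in\mathcal F$, can have.

## 3. Beyond Tightness

When $a_R\to\infty$, $T$ can have unboundedly many spikes of unbounded size. Let $\Phi_g(T)=p\int g\,dF^{\rho_N,H_T}$, where $F^{\rho_N,H_T}$ is the generalized M–P law whose population law $H_T$ is the spectral distribution of $T$. Put $\Xi_k=2\gamma_k\gamma_k^T+\beta\operatorname{diag}(\gamma_k\circ\gamma_k)$ and
$$\Lambda_g(v)=\frac1N\sum_{k=1}^p\frac{\partial^2}{\partial v_k\partial t}\Phi_g\big(A(I+t\Xi_k)A^T\big)\Big|_{t=0},\qquad \varepsilon=\frac{(\|R\|\operatorname{tr}R^{-1})^{1/2}}n .$$

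**Theorem 4.** *Suppose that Assumptions 1–3 hold, $\rho<1$, the eighth moment is finite, and $\varepsilon=O(1)$. Then, for $g\in C_c^\infty(\mathbb R)$,*
$$W(g)=W_0(g)+\Phi_g(T(v))-\Phi_g(I)+\Lambda_g(v)+O_P(\varepsilon).$$

Apart from $W_0(g)$, the explicit terms depend on the data only through the $p$ sample variances.

## 4. Examples

**Example 1.** For $R=(1-\tau)I+\tau\mathbf{11}^T$ and for $R=(\tau^{|k-l|})$, direct calculation gives $a_R\le3$ for every $\tau\in[0,1)$. Theorem 2 therefore applies however fast $\tau$ approaches one.

**Example 2.** Take Gaussian data, $\Gamma=R^{1/2}$ and $R=\operatorname{diag}(R_0,I_{p-3})$. Here $R_0$ is the $3\times3$ correlation matrix with off-diagonal entries $-\frac12+\frac1{2n}$. Its eigenvalue along $e=\mathbf 1/\sqrt3$ is $1/n$. Assumption 6 of YLTZ holds with $a_R\to1+3/(4\rho)$ and $d_R\to1$, so their theorem gives $\operatorname{tr}R^{-1}\widehat R_n-p\to3/8$.

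However, the first block of $[v^*-1]$ converges in law to $ew^T$, with $w\sim N(0,\frac34(I-ee^T))$. The first block of $A$ then converges to $I-ew^T/2$. Theorem 2 gives
$$\operatorname{tr}R^{-1}\widehat R_n-p\Rightarrow\tfrac3{16}\chi_2^2 .$$
If the eigenvalue $1/n$ is replaced by any $\lambda\gg n^{-2}$ with $\lambda\le1$, then $\varepsilon\to0$, and Theorem 4 applies when $\rho<1$.

**Example 3.** Take Gaussian data and $\rho<1$, and let $R$ consist of $p/3$ copies of $R_0$. Then $\varepsilon\asymp1$, and $T$ has i.i.d. blocks. The law $H_T$ converges to a law $H$ with mean $9/8$. By Theorem 4 the limiting spectral distribution is $F^{\rho,H}$, not the M–P law. Moreover, for $g\in C_c^\infty$,
$$W(g)=c_n+\sum_{i\le p/3}Y_i+O_P(1),$$
with $c_n$ deterministic and the $Y_i$ i.i.d., centered and uniformly bounded (Section S4). The fluctuations are therefore Gaussian on the scale $\sqrt n$.

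## 5. Conclusion and Discussion

Ill-conditioning acts on the LSS through the random population $T(v)$. Under a hypothesis $R=R_0$ satisfying Theorem 2(i), and for given $\beta$ and $\Gamma$, critical values can be simulated from $X_g$.

Several cases remain open. Theorems 3(i) and 4 are proved only for $\rho<1$. We have not identified the $O_P(1)$ terms when $d_R\asymp n$ in Theorem 1 or $\varepsilon\asymp1$ in Theorem 4. We have no expansion when both $a_R$ and $\varepsilon$ diverge.

## Supplementary Material

### S1. Preliminaries

Write $\rho$ for $\rho_N$ and $\langle M,M'\rangle=\operatorname{tr}M^TM'$. The symbols $O_q$ and $o_q$ denote bounds in $L^q$. The point $z$ lies in a bounded subset of $\mathbb C^+$, and $\eta=\Im z$. Constants in $\lesssim$, $O$ and $O_q$ may have the form $C\eta^{-C}$. By the Helffer–Sjöstrand formula, used as in Najim and Yao (2016), such bounds for $(x-z)^{-1}$ pass to $g\in C_c^\infty$ with a constant $C\|g\|_{C^m}$, for a fixed $m$.

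**Truncation.** Truncate the entries at $\epsilon_n\sqrt n$, with $\epsilon_n\to0$ slowly, and standardize them. With probability tending to one, $\widehat R_n$ is unchanged, while $S$ and $v$ are multiplied by $1+o(1/n)$. This does not affect Theorems 1–3. The fourth powers of the entries are now uniformly integrable (UI), the sixth moment is $o(n)$, and the eighth is $o(n^2)$. Rosenthal's inequality gives $E(v_k-1)^4=o(1/n)$, so $\max_k|v_k-1|\to0$ in probability.

A superscript $J$, with $|J|\le4$, means that the observations in $J$ are omitted. Thus $S^J=N^{-1}\sum_{j\notin J}(x_j-\bar x^J)(x_j-\bar x^J)^T$.

Let $\mathbf X=(x_1,\dots,x_n)$. With probability $1-O(n^{-k})$ for every $k$, we have $\|\mathbf X\|\le C\sqrt n$ (Bai and Silverstein (2004), (1.9a)). If $\rho<1$, we also have $S^J\succeq cI$ with such probability. Indeed, Tikhomirov (2016) shows that $P\{s_{\min}(\mathbf X+B)\le c\sqrt n\}\le e^{-cn}$ for all deterministic $B$. Take $B=-w\mathbf1^T$ with $w$ an independent standard Gaussian vector. If $e^TSe\le\delta^2$ for a unit vector $e$, then $|e^T(w-\bar x)|\le\delta$ with conditional probability at least $c'\delta$. In that case $s_{\min}(\mathbf X+B)\le2\delta\sqrt n$.

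We treat these bounds as sure. Formally, a quantity is set to zero when the subsample defining it violates them. All quantities whose moments we take are polynomially bounded, so this costs $O(n^{-k})$.

**Quadratic forms.** Let $x$ have i.i.d. entries as above, and let $\mathcal A$ be a linear map from symmetric matrices to a Euclidean space. We use the following fact.

**(Q)** The variables $|\mathcal A(xx^T-I)|^2/\|\mathcal A\|_{HS}^2$ are UI, with means between $\min(2,2+\beta)$ and $\max(2,2+\beta)$.

The means follow from orthogonality. For UI, split $x_i$ and $x_i^2-1$ into bounded centered parts and parts of small variance, and bound the fourth moment of the former.

**Removing a pair.** For $\pi=\{j,l\}$, let
$$h=\frac{x_j-x_l}{\sqrt2},\qquad s=\sqrt{\frac{n-2}{2n}}\,(x_j+x_l-2\bar x^\pi),\qquad V=(h,s).$$
Then $S=S^\pi+VV^T/N$ and $S=\operatorname{avg}hh^T$, where avg is the average over pairs. Given the other observations, $Ehh^T=I$ and $Ehs^T=0$. Hence $MV$, $h^TMs$ and $\langle hh^T-I,M\rangle$ are $O_2(\|M\|_F)$ when $M$ is a function of those observations. Using pairs removes the effect of skewness below.

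Let $G=(S-zT^{-1})^{-1}$, where either $T=I$ (the *white* case), or $T=T(v)$ and $\rho<1$. In both cases $\|G\|\lesssim1$. Define $G_\pi$ and $G^\circ$ by replacing $S$ with $S-hh^T/N$ and $S^\pi$, keeping $T$ fixed. Then
$$Gh=\kappa_\pi G_\pi h,\qquad G_\pi-G^\circ=-\kappa'G^\circ ss^TG^\circ/N,\qquad G-G^\circ=-G^\circ V\boldsymbol\kappa V^TG^\circ/N.$$
Here $\kappa_\pi=(1+h^TG_\pi h/N)^{-1}=1-h^TGh/N$, and similarly $\kappa'=(1+s^TG^\circ s/N)^{-1}$ and $\boldsymbol\kappa=(I_2+V^TG^\circ V/N)^{-1}$. All three are $O(1)$. So is $\bar\kappa=(1+\operatorname{tr}G/N)^{-1}$, because $\Im(z\operatorname{tr}G)\ge0$.

Let $\hat{\mathfrak m}$ be the Stieltjes transform of the eigenvalues of $TS$, with zeros added or removed to make their number $N$. Then $\Im\hat{\mathfrak m}\gtrsim1$, and
$$\hat\omega:=-z\hat{\mathfrak m}=1-\operatorname{tr}SG/N=\operatorname{avg}\kappa_\pi.$$
For any matrix $B$, possibly random, put $\xi_\pi(B)=h^TG_\pi Bh-\operatorname{tr}GB$. Since $\kappa_\pi^{-1}=\bar\kappa^{-1}+\xi_\pi(I)/N$,
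$$\mathcal E(B):=\operatorname{tr}B(S-\hat\omega)G=\operatorname{avg}\kappa_\pi\xi_\pi(B)=\bar\kappa\operatorname{avg}\Big\{\xi_\pi(B)-\frac{\kappa_\pi\xi_\pi(I)\xi_\pi(B)}N\Big\}.\tag{S.1}$$
Also $\xi_\pi(B)=\langle hh^T-I,G^\circ B\rangle+r_\pi$, where
$$Nr_\pi=\operatorname{tr}(\boldsymbol\kappa V^TG^\circ BG^\circ V)-\kappa'(h^TG^\circ s)(s^TG^\circ Bh).\tag{S.2}$$

**Lemma 1.** *Let $Y^J$ be symmetric functions of the observations outside $J$, given by one rule for each $|J|$. Put $U_\pi=\langle hh^T-I,Y^\pi\rangle$. Then, for disjoint $\pi,\pi'$,*
$$E|\operatorname{avg}U_\pi|^2\le Cn^{-1}E\|Y^\pi\|_F^2+CE\|Y^\pi-Y^{\pi\pi'}\|_F^2.$$

*Proof.* Intersecting pairs give the first term. For disjoint pairs, $EU_\pi\bar U_{\pi'}$ is unchanged if $Y^{\pi\pi'}$ is subtracted from both $Y^\pi$ and $Y^{\pi'}$. Apply Cauchy–Schwarz. ∎

**Stability.** Let $z_T(\mathfrak m)=-1/\mathfrak m+N^{-1}\operatorname{tr}T(I+\mathfrak mT)^{-1}$, and let $\underline s_T(z)$ be the unique solution of $z_T(\mathfrak m)=z$ in $\mathbb C^+$. For $\mathfrak m\in\mathbb C^+$ with $|\mathfrak m|\le1/\eta$, put $e=z_T(\mathfrak m)-z$. Then
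$$|\mathfrak m-\underline s_T|\lesssim|e|,\qquad|\mathfrak m-\underline s_T-\underline s_T'e|\lesssim|e|^2.\tag{S.3}$$
Indeed, if $|e|<\eta/2$ then $\mathfrak m=\underline s_T(z+e)$, and otherwise the bounds are trivial. This device is from Haagerup and Thorbjørnsen (2005). The resolvent identity gives
$$\mathcal E\big((I+\hat{\mathfrak m}T)^{-1}\big)=N\hat{\mathfrak m}\{z-z_T(\hat{\mathfrak m})\}.\tag{S.4}$$

Write $\bar f=\int f\,dF$ and $\mathring f=f(S)-\bar fI$. In the white case, put $\omega_0=-z\underline s_I$, $m=(\omega_0-z)^{-1}$ and $\mathring G=G-mI$.

**Lemma 2.** *In the white case, $\operatorname{tr}B\mathring G=O_2(\|B\|_F/\sqrt n)$ for deterministic $B$. The same holds for $\mathring f$ with $f\in C_c^\infty$, and with $S^J$ in place of $S$.*

*Proof.* Let $\|B\|_F=1$. Then $r_\pi=O_1(n^{-1/2})$, $\xi_\pi(B)=O_2(1)$, $\xi_\pi(I)=O_2(\sqrt n)$ and $\|(G^\pi-G^{\pi\pi'})B\|_F=O_2(n^{-1/2})$. Lemma 1 and (S.1) give $\mathcal E(B)=O_1(n^{-1/2})$. Taking $B=I/\sqrt p$ and using (S.3)–(S.4) gives $\hat\omega-\omega_0=O_1(1/n)$. The identity
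$$\operatorname{tr}B\mathring G=-m\{\mathcal E(B)+(\hat\omega-\omega_0)\operatorname{tr}BG\}\tag{S.5}$$
now bounds the mean.

For the variance, let $w=\sqrt{N/n}\,(x_1-\bar x^1)$ and $\kappa=(1+w^TG^1w/N)^{-1}$, so that $G-G^1=-\kappa G^1ww^TG^1/N$. By (Q), $\operatorname{tr}B(G-G^1)$ is within $O_2(1/n)$ of a function of $x_2,\dots,x_n$. Apply the Efron–Stein inequality. Finally, passing to $S^J$ changes $m$ by $O(1/n)$. ∎

In particular, $\kappa=\omega_0+O_2(n^{-1/2})$. Let $\Pi$ be the orthogonal projection onto $\operatorname{span}\{\tilde\gamma_k\gamma_k^T\}$, which has dimension $p$. Lemma 2 gives
$$|\operatorname{tr}[t]\mathring f|\le\|[t]\|_F\|\Pi\mathring f\|_F,\qquad\|\Pi\mathring f\|_F=O_2(\|f\|_{C^m}).\tag{S.6}$$

### S2. Proof of Theorem 1

Let $\mathcal K(M)=\sum_k(\gamma_k^TM\gamma_k)\tilde\gamma_k\gamma_k^T$. Then $K=\mathcal K(S-I)$, $\|\mathcal K\|_{HS}^2=pa_R$, $\mathcal K(I)=I$ and $\mathcal K^*(I)=\Gamma^T\Gamma$. So $\|K\|_F=O_2(1)$. Also $a_\Gamma=p^{-1}\sum_i\mathcal K(e_ie_i^T)_{ii}=O(1)$.

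A matrix $E$ with spectral radius $r$ and $\|E\|_F\le L$ satisfies (Gil' (2003))
$$\|E^k\|\le\sum_{j\le k}\binom kj r^{k-j}\frac{L^j}{\sqrt{j!}}.\tag{S.7}$$
This follows from Schur triangularization, since a strictly triangular $U$ has $\|U^j\|^2\le\|U\|_F^{2j}/j!$ by iterated Cauchy–Schwarz.

On the event $\{\|K\|_F\le L,\ \max|v_k-1|\le1/4\}$ we therefore have $\|K^k\|\le C_L2^{-k}$. Expanding $(I+K)^{\pm1/2}$ shows that $T$ and $T^{-1}$ are bounded, and that
$$\Delta:=T-I=-\tfrac12(K+K^T)+\Delta_2,\qquad\Delta_2=\tfrac38(K^2+K^{T2})+\tfrac14K^TK+\cdots.\tag{S.8}$$
Here $\Delta_2$ is a series of words in $K,K^T$ of degree at least two. It converges uniformly in trace norm.

Let $\phi(x)=xg'(x)$. Since $x\,dF$ is a semicircle law, $\bar\phi=g_1/\sqrt\rho$ and $\int(x-1)\phi\,dF=\sqrt\rho g_1+2g_2$. Taylor's formula along $I+t\Delta$ gives
$$\operatorname{tr}g(TS)-\operatorname{tr}g(S)=\bar\phi\operatorname{tr}\Delta+\operatorname{tr}\Delta\mathring\phi+O(\|g\|_{C^2}\|\Delta\|_F^2).$$
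Norms of $g$ are taken on a compact interval depending on $L$. Also $|\psi_g(t)-\bar\phi(t-1)|\le C\|g\|_{C^m}(t-1)^2$ on the spectrum of $T$. With (S.6) and (S.8), this proves the first assertion.

It also shows that the error in (2.1) is $O_P(\|g\|_{C^m})$. So it suffices to prove (2.1) for polynomials. From now on $d_R=o(n)$ and $G$ is white.

Let $K_j=n^{-1}\mathcal K(x_jx_j^T-I)$. Then $K-\sum K_j=-(nN)^{-1}\sum_{j\ne l}\mathcal K(x_jx_l^T)$ has Frobenius norm and trace $o_2(1)$.

**Lemma 3.** *Let $K_1^\sharp\in\{K_1,K_1^T\}$ and $M\in\{I,G^J\}$ with $1\in J$. Then $K_1^\sharp Mx_1=\nu+o_2(1)$, where $\nu$ is the mean over $x_1$ and $|\nu|\lesssim1$. Consequently, $(K_1+K_2)^\sharp Mh=o_2(1)$ when $\pi=\{1,2\}\subset J$.*

*Proof.* Write the vector as $\sum t_{abc}(x_ax_b-\delta_{ab})x_c$, where $t_{abc}=n^{-1}\mathcal K(e_ae_b^T)^\sharp Me_c$. We have $\sum|t_{abc}|^2\lesssim1/n$. The mean is $Ex^3\sum_at_{aaa}$, which is $O(1)$. Splitting by coincidences of indices bounds the variance by
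$$C\,Ex^6\sum|t_{abc}|^2+C\sum_b\Big|\sum_at_{aba}\Big|^2.$$
The first term is $o(1)$. The double sum equals $n^{-2}\|\mathcal K(M)\|_F^2$ or $n^{-2}\|\mathcal K^*(M)\|_F^2$. For $M=I$ this is at most $n^{-2}\operatorname{tr}R^2\to0$. For $M=\mathring G^J$ its mean is $O(n^{-2})$ by Lemma 2.

In the last assertion the two means cancel, and the cross terms are $O_2(n^{-1/2})$. ∎

**Lemma 4.** *Let $f,f_1$ be smooth.*

*(a) $\operatorname{tr}K\mathring f=(2+\beta a_\Gamma)\int(x-1)f\,dF+o_P(1)$.*

*(b) Let $B=K'MK''$, where $K',K''\in\{K,K^T\}$ and $M$ is a possibly empty product of factors $K$, $K^T$ and at most one $f_1(S)$. Then $\operatorname{tr}B\mathring f=o_P(1)$. In particular, $\|K'\mathring fK''\|_F=o_P(1)$.*

*Proof.* By (S.6) and density, we may take $f,f_1$ to be resolvents and replace $K$ by $\sum K_j$.

(a) Put $q=w^TG^1K_1G^1w$. Removing $x_1$ changes $\operatorname{tr}K\mathring G$ by
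$$\operatorname{tr}K_1\mathring G^1-\kappa w^TG^1K^1G^1w/N-\kappa q/N.$$
The first term is $O_2(1/n)$ by Lemma 2. Lemma 3 gives $q=o_2(\sqrt n)$.

Next, $w^TG^1K^1G^1w$ equals $\frac Nn\operatorname{tr}K^1(G^1)^2+O_2(1)$. This trace is $o_P(\sqrt n)$, by (S.6) and $E(\operatorname{tr}K)^2\le Cd_R$. It is also $O(\sqrt n\|K^1\|_F)$, so by (Q) it is $o_2(\sqrt n)$. Efron–Stein now shows that the variance of $\operatorname{tr}K\mathring G$ tends to zero.

The mean is $nE\operatorname{tr}K_1(G-G^1)=-\omega_0Eq+o(1)$. For an independent copy $x$ of $x_1$, put $\mathcal B(M,M')=E_x[x^TMn^{-1}\mathcal K(xx^T-I)M'x]$. Then
$$\tfrac nNEq=E\mathcal B(G^1,G^1)-E\,\bar x^{1T}G^1(\nu+\nu'),$$
where $\nu,\nu'$ are the means in Lemma 3 for $K_1,K_1^T$.

By Lemma 2, $\nu+\nu'=\nu_0+o_2(1)$ with $\nu_0$ deterministic and bounded. Exchangeability gives $0=E\nu_0^TGw=E\kappa\nu_0^TG^1w$. Replacing $\kappa$ by $\omega_0$ shows that $E\nu_0^TG^1\bar x^1\to0$.

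By Bessel's inequality and Lemma 3, the linear forms $\mathcal B(\cdot,I)$ and $\mathcal B(I,\cdot)$ have bounded norms. Bessel's inequality also shows that the $p^2\times p^2$ matrix of $\mathcal B$ has Frobenius norm $O(n^{-1/2})$, hence trace norm $O(\sqrt n)$. Lemma 2 therefore gives
$$E\mathcal B(G^1,G^1)=m^2\mathcal B(I,I)+o(1)=m^2\rho(2+\beta a_\Gamma)+o(1).$$
Finally, $-\rho\omega_0m^2=\int(x-1)(x-z)^{-1}dF$.

(b) Work on $\mathcal O=\{\|K\|_F\le L,\ \max_j\|K_j\|_F\le1\}$. By (Q), its probability is close to one for large $L$. Project each $K^J$ onto the Frobenius ball of radius $L+4$, which changes nothing on $\mathcal O$. Put $Y^J=G^JB^J$.

Every resolvent in $Y^J$ is followed by a factor $K^J$ or its transpose. Telescoping thus gives $\|Y^\pi-Y^{\pi\pi'}\|_F=O_2(n^{-1/2})$, and Lemma 1 gives $\operatorname{avg}U_\pi=o_2(1)$. By (S.1) and (S.5), it remains to prove that $\xi_\pi(B)-U_\pi=o_1(1)$ on $\mathcal O$. The same telescoping gives $\operatorname{tr}GB-\operatorname{tr}Y^\pi=o_1(1)$. We show that $K'^TG_\pi h$ and $MK''h$ are within $o_2(1)$ of their $\pi$-versions, which are bounded in $L^2$.

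For the first vector, the difference is
$$(K'-K'^\pi)^TG^\pi h-\kappa'K'^TG^\pi s\,(s^TG^\pi h)/N.$$
Lemma 3 handles the first term. In the second, $|K'^TG^\pi s|^2$ is UI by (Q), and the scalar factor is bounded and $o_P(1)$.

For the second vector, Lemma 3 replaces $K''h$ by $K''^\pi h$. Replacing a factor $K$ of $M$ costs $C\min(\|K-K^\pi\|_F,1)|K''^\pi h|=o_2(1)$. Replacing the resolvent $G'$ in $M$ costs $Cn^{-1/2}|V^TG'^\pi M_1^\pi K''^\pi h|$, where $M_1$ is a word in $K,K^T$. This is $o_2(1)$, because $\operatorname{tr}G'^\pi M_1^\pi K''^\pi=o_2(\sqrt n)$. Indeed, that trace is bounded if $M_1$ is nonempty, and otherwise (S.6) applies. ∎

To finish, let $f(x)=x/(x-z)$. As power series in $1/z$,
$$\log\det(z-TS)-\log\det(z-S)=\sum_{r\ge1}\frac{(-1)^{r+1}}r\operatorname{tr}(\Delta f(S))^r.$$
Compare the coefficients of a fixed power of $1/z$. Truncate (S.8), and write each power of $S$ as its mean under $F$ plus a centered part. By Lemma 4(b), every trace containing a centered part and at least two factors $K,K^T$ is $o_P(1)$. The remaining term with a centered part is $-\operatorname{tr}K\mathring\phi=-\ell(g)+o_P(1)$, by Lemma 4(a).

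The terms without centered parts sum to $\operatorname{tr}\log(I+\bar f\Delta)$. Write $z=1+\rho+\sqrt\rho(\xi+\xi^{-1})$ with $|\xi|>1$. Then $\bar f=-1/(\sqrt\rho\xi)$, and $g=\log(z-\cdot)$ has $g_k=-\xi^{-k}/k$. So this sum is $\operatorname{tr}\psi_g(T)$, which proves (2.1) for all monomials. ∎

### S3. Proofs of Theorems 2 and 3

*Proof of Theorem 2.* For (ii), (Q) gives the Lindeberg condition for $\sum_j\operatorname{tr}K_j$, whose variance is asymptotic to $\rho\sigma_n^2\to\infty$. This sum differs from $\operatorname{tr}K$ by $O_P(1)$. Apply Theorem 1.

For (i), linearity reduces the problem to one $g$. Put $Z=W_0(g)-\rho^{-1/2}g_1\operatorname{tr}(S-I)$. By Lemma 2, we may assume in $Z$ that $g$ is a real combination of resolvents. Then $Z\Rightarrow\sum_{k\ge2}g_k\zeta_k$.

Let $\mathcal A(M)=(\mathcal KM,\operatorname{tr}\mathcal KM,\operatorname{tr}M)$, so that $\|\mathcal A\|_{HS}^2=O(n)$. Let $D_j=n^{-1}\mathcal A(x_jx_j^T-I)$. Let $D_j^*$ be independent Gaussian vectors with the same first two moments, so that $\sum D_j^*$ can be coupled with $\mathcal A(\Omega)$ up to $o_P(1)$.

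Approximate $g$ by a polynomial in $\psi_g$, truncate (S.8), and insert a smooth cutoff in $\|K\|_F^2$. It then suffices to show that
$$Ee^{iZ}\Big\{\varphi\Big(\sum D_j\Big)-\varphi\Big(\sum D_j^*\Big)\Big\}\to0$$
when $\varphi$ and its first three derivatives are bounded uniformly in $n$. We replace the $D_j$ one at a time.

Linearize $\operatorname{tr}(G-G^1)=-\kappa w^T(G^1)^2w/N$ around the conditional means of its two quadratic forms. By (Q), this gives
$$Z=\tilde Z+n^{-1}\langle x_1x_1^T-I,\mathring f^1\rangle+o_2(n^{-1/2}),$$
with $\tilde Z$ independent of $x_1$. For $g=(x-z)^{-1}$, the function $f$ is $-\partial_z\{\omega_0/(x-z)\}$. Its mean $\bar f=\rho^{-1/2}g_1$ is cancelled by the second term of $Z$.

With $\tilde Z$ in place of $Z$, one replacement costs $o(1/n)$, by moment matching and (Q). Up to $o(1/n)$, the remaining cost is bounded by
$$Cn^{-1}E\big|E_{x_1}[\langle x_1x_1^T-I,\mathring f^1\rangle D_1]\big|=Cn^{-2}E\big|\mathcal A(2\mathring f^1+\beta\operatorname{diag}\mathring f^1)\big|.$$
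This is $O(n^{-2})$ by Lemma 2. The other $j$ are identical, and summing completes the proof. ∎

*Proof of Theorem 3.* (i) Sufficiency is Theorem 2. For necessity, take $g=x-\log x$ and $E=A-I$. Since $\log\det T\le2\operatorname{tr}E$,
$$W(g)-W_0(g)\ge2\operatorname{tr}E(S-I)+\operatorname{tr}ESE^T\ge c\|E\|_F^2-2\|E\|_F\|\Pi(S-I)\|_F.$$
Tightness and (S.6) give $\|E\|_F=O_P(1)$. Then (S.7) gives $\|K\|_F=O_P(1)$ for $K=(I+E)^{-2}-I$.

Apply (Q) to the vector of all $np$ entries. It shows that $\|K\|_F^2/a_R$ is UI with mean bounded below. Hence $a_R=O(1)$. Theorem 1 with $g=x$ now shows that $\operatorname{tr}K$ is tight, and the same argument gives $d_R=O(1)$.

(ii) In this part $K,A,T$ are evaluated at $v^*$, so $K$ is Gaussian. The norms of $EKK^T$, of the covariance operator of $K$, and of $EK^TK$ are comparable to $p^{-1}$ times the largest eigenvalues of the three matrices defining $b_R$. Also, $\operatorname{tr}K^2\to\rho(2+\beta c_\Gamma)$ in probability, because its variance is $O(d_R/n)$.

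Let $b_R\to0$. Wick's formula gives $E\operatorname{tr}(K^TK)^2+\operatorname{Var}\|K\|_F^2\le Ca_Rb_R\to0$. Thus $\|K\|\to0$ and $\|K\|_F^2\to\rho(2a_R+\beta h_R)$. By (S.8), the terms of $\operatorname{tr}\psi_g(T)$ with $k\ge3$ vanish in the limit, and up to $o_P(1)$
$$\operatorname{tr}\Delta=-\operatorname{tr}K+\tfrac34\operatorname{tr}K^2+\tfrac14\|K\|_F^2,\qquad\operatorname{tr}\Delta^2=\tfrac12\operatorname{tr}K^2+\tfrac12\|K\|_F^2.\tag{S.9}$$
Substitution in $X_g$ gives the mean (2.2). It also gives the stated variance, since $\operatorname{tr}\Omega-\operatorname{tr}K=\operatorname{tr}(I-R)\Omega$.

Conversely, take the polynomial $g$ whose only nonzero limiting coefficient is $g_k=1$, for $k=2$ and $k=4$. Since $\zeta_k$ is independent of $\Delta$, dividing characteristic functions shows that $\operatorname{tr}\Delta^4\to0$ and that $\operatorname{tr}\Delta^2$ tends to a constant.

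Thus $A$ is within $o_P(1)$ of an orthogonal matrix $O$. The matrix $O-I$ is normal, and the spectral radius of $A-I$ tends to zero. So (S.7) gives
$$\|O-I\|^k\le\|A-I\|_F^k/\sqrt{k!}+o_P(1)\quad\text{for every }k.$$
Hence $\|K\|\to0$, also in $L^2$, which settles $j=0,2$. Now (S.9) holds, so the Gaussian quadratic form $\|K\|_F^2$ concentrates. Its variance then tends to zero, which settles $j=1$. ∎

### S4. Proof of Theorem 4

Here we truncate at $n^{3/8}$. This changes the variance by $O(n^{-2})$ and $\beta$ by $O(1/n)$, which is negligible because $\varepsilon\ge\sqrt p/n$. The tenth moment is now $O(n^{3/4})$. We use
$$\|[t]\|_F^2\le\|R\|\sum_kt_k^2|\tilde\gamma_k|^2,\qquad\|R\|\sum_k|\tilde\gamma_k|^2=n^2\varepsilon^2,\qquad\sum_k|\tilde\gamma_k|\le Cn^{3/2}\varepsilon.$$
We also use Schur's bound: $\|M\circ M'\|$ is at most $\|M\|$ times the largest row length of $M'$.

Let $u=\sqrt v$. Fix a parameter $\mathfrak m$ with $\Im\mathfrak m\gtrsim1$ and $|\mathfrak m|\lesssim1$, and put $\omega=-z\mathfrak m$. Define
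$$\mathbb H(u,S)=\begin{pmatrix}S&[u]\\ [u]^T&z^{-1}I\end{pmatrix},\qquad\mathbb G=\mathbb H(u,S)^{-1},\qquad\mathbb Q=\mathbb H(u,\omega I)^{-1}.$$
The singular value decompositions of $S^{-1/2}[u]$ and $[u]$ give $\|\mathbb G\|+\|\mathbb Q\|\lesssim1$.

Let $P$ project onto the first $p$ coordinates, and pad $p$-dimensional objects with zeros. Then $P\mathbb GP=G$. Put $Q=P\mathbb QP$, $B=P-\omega Q=(I+\mathfrak mT)^{-1}$ and $Y=GB$.

The superscripts $\circ$ and $\pi$ denote values at $(u,S^\pi)$ and $(u^\pi,S^\pi)$. The superscript $\mathrm w$ means that $u$ is set to $\mathbf1$. Put $\theta=u-u^\pi$, $\Theta=\mathbb H^\circ-\mathbb H^\pi$ and $\partial_k=\partial/\partial v_k$, and let
$$\mathcal T(M,M')=N^{-1}\sum_k\operatorname{tr}(\Xi_kM\,\partial_k\mathbb H\,M').$$

**Step 1: one pair.** Let $\pi=\{1,2\}$. For functions $M,M'$ of the other observations with norms $O(1)$, we claim
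$$\|\Theta\|_F=O_4(\varepsilon),\qquad\Theta Mh=O_2(\varepsilon),\qquad\langle hh^T-P,M\Theta M'\rangle=\mathcal T^\pi(M,M')+O_1(\varepsilon).\tag{S.10}$$
The first bound follows from $\theta_k=O_4(1/n)$.

For the others, put $\theta_k^0=\{(\gamma_k^Tx_1)^2+(\gamma_k^Tx_2)^2\}/(2Nu_k^\pi)$. With $\mathsf y=1+|\gamma_k^Tx_1|+|\gamma_k^Tx_2|$, we have
$$|\theta_k-\theta_k^0|\le C\big(|\gamma_k^T\bar x^\pi|\mathsf y/n+\mathsf y^4/n^2\big).$$
The product of this with any normalized linear form in $(x_1,x_2)$ is $O_2(n^{-3/2})$. By the triangle inequality, replacing $\theta$ by $\theta^0$ costs $O(\varepsilon)$.

A polynomial $f$ of degree at most four in $(x_1,x_2)$ satisfies
$$\operatorname{Var}f\le C\sum_i\sum_{r=1}^4E|\partial^rf/\partial x_i^r|^2,$$
where $i$ runs over the $2p$ entries. In one variable this holds because the derivatives control the nonconstant coefficients, and Efron–Stein extends it.

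Suppose $f=\sum_kc_k\prod_j\ell_{kj}$, with linear forms $\ell_{kj}$ whose coefficient vectors have length $O(1)$. Consider a term in which at least one of the forms $\gamma_k^Tx_1$, $\gamma_k^Tx_2$, $\gamma_k^TM_1h$ is differentiated, where $M_1$ is a block of $M$ or $M'$ or its transpose. By Schur's bound, such a term contributes $O(\|R\|\sum|c_k|^2)$.

Apply this to each coordinate of $[\theta^0]M_1h$. Its mean is zero, by antisymmetry under $x_1\leftrightarrow x_2$. This gives $[\theta^0]M_1h=O_2(\varepsilon)$. The bound
$$|[\theta^0]^TM_1h|^2\le\|R\|\sum(\theta_k^0)^2|\tilde\gamma_k^TM_1h|^2$$
completes the second claim.

Apply it next to $\sum_k\theta_k^0(\tilde\gamma_k^TM_1h)(\gamma_k^TM_2h)$ and to the corresponding trace. The only new term is the one in which the $\tilde\gamma_k$ form alone is differentiated. It contributes $O(E|[\theta^0]M_2h|^2)=O(\varepsilon^2)$. The mean is $\mathcal T^\pi$, because $E_\pi\theta_k^0(hh^T-P)=\Xi_k/(2Nu_k^\pi)$. This proves (S.10).

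**Step 2: bounds on $\mathcal T$.** For $a=(a_1,a_2)\in\mathbb C^{2p}$, put
$$|a|_k=\sum_{i=1,2}\big(|\gamma_k^Ta_i|+|\gamma_k\circ a_i|+|\tilde\gamma_k^Ta_i|/|\tilde\gamma_k|\big).$$
Then $|a|_k\le6|a|$, and $|Mh|_k=O_8(1)$ for $M$ as in Step 1. Let $p_k=|\tilde\gamma_k|^2/\operatorname{tr}R^{-1}$. For all matrices and vectors, and with the two arguments in either order,
$$|\mathcal T(M,M')|\lesssim\varepsilon\|M\|_F\|M'\|,\qquad|\mathcal T(ab^T,M')|\lesssim\varepsilon\|M'\|_F\Big(\sum_kp_k|a|_k^2|b|_k^2\Big)^{1/2}.\tag{S.11}$$

Indeed, $\mathcal T$ consists of two sums $N^{-1}\sum_k(2u_k)^{-1}\gamma_k^TM_2\Xi_kM_1\tilde\gamma_k$. If the Frobenius norm falls on $M_2$, use Cauchy–Schwarz and $\|\Gamma M_2\|_F\le\|\Gamma\|\|M_2\|_F$. If it falls on $M_1$, use the following consequence of Schur's bound with $w_k=M_2^T\gamma_k/u_k$:
$$\Big\|\sum_k\tilde\gamma_k(\Xi_kw_k)^T\Big\|_F^2\le C\|R\|\sum_k|\tilde\gamma_k|^2\big(|\gamma_k^Tw_k|^2+|\gamma_k\circ w_k|^2\big).$$

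Moreover, the $k$th term of $\mathcal T(M,M')$ is $O(|\tilde\gamma_k|\|M\|\|M'\|/n)$. When $M=ab^T$, the factor $\|M\|$ can be replaced by $|a|_k|b|_k$. Therefore, changing the weights $1/u_k$ to $1/u_k^\pi$ costs $O_1(\varepsilon/\sqrt n)$ wherever we do so below.

**Step 3: comparison with the white case.** Expand $Y^\circ-Y^\pi$ to first order in $\Theta$. The remainder consists of terms $M\Theta M''\Theta M'$, with $M,M'$ independent of the pair and $M''$ bounded. By (S.10),
$$\langle hh^T-P,Y^\circ-Y^\pi\rangle=\mathcal D^\pi+O_1(\varepsilon),$$
where
$$\mathcal D=N^{-1}\sum_k\operatorname{tr}\Xi_k\partial_kY=-\mathcal T(\mathbb G,\mathbb GB)+\omega\mathcal T(\mathbb GP\mathbb Q,\mathbb Q).$$
Since $\|\mathbb G-\mathbb G^\pi\|_F\lesssim1+\|\Theta\|_F$ and $\|\mathbb Q-\mathbb Q^\pi\|_F\lesssim\|\Theta\|_F$, (S.11) gives $\mathcal D^\pi=\mathcal D+O_1(\varepsilon)$. Thus
$$\xi_\pi(B)=U_\pi+r_\pi+\mathcal D+O_1(\varepsilon),\qquad U_\pi=\langle hh^T-P,Y^\pi\rangle.$$

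Let $M$ be a product of factors $\mathbb G,\mathbb Q,P$. Then $\|M^\pi-M^{\pi\mathrm w}\|_F\lesssim\|[u^\pi-1]\|_F=O_2(\varepsilon\sqrt n)$. Together with (S.10), this shows that for $M_*=M^\circ-M^{\pi\mathrm w}$,
$$M_*V,\quad h^TM_*s,\quad\langle hh^T-P,M_*\rangle\quad\text{are all }O_2(\varepsilon\sqrt n).$$
Hence $\boldsymbol\kappa$, $\kappa'$, $\kappa_\pi$ and $\bar\kappa$ differ from their white versions by $O_2(\varepsilon)$. By (S.2), $r_\pi-r_\pi^{\mathrm w}=O_1(\varepsilon)$. Also $\xi_\pi-\xi_\pi^{\mathrm w}=O_2(\varepsilon\sqrt n)$, for both arguments $I$ and $B$.

Now apply Lemma 1 to $Y^J-Y^{J\mathrm w}$, whose Frobenius norm is $O_2(\varepsilon\sqrt n)$. Removing a further pair changes $u$, at a cost $O_2(\varepsilon)$. It also changes $S$, which contributes $N^{-1}GV\boldsymbol\kappa V^TGB$ minus its white version. By the preceding bounds this is again $O_2(\varepsilon)$. So $\operatorname{avg}(U_\pi-U_\pi^{\mathrm w})=O_2(\varepsilon)$.

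Finally, $\xi_\pi^{\mathrm w}=O_4(\sqrt n)$ and $\operatorname{avg}\xi_\pi^{\mathrm w}=O_2(1)$. Substituting in (S.1) gives $\mathcal E^{\mathrm w}(I)=O_2(1)$ and
$$\mathcal E(B)=\mathcal E^{\mathrm w}(I)/(1+\mathfrak m)+\bar\kappa\mathcal D+O_1(\varepsilon).\tag{S.12}$$

**Step 4: removing $\mathbb G$ from $\mathcal D$.** Put
$$\mathbb E=\mathbb Q(S-\hat\omega P)\mathbb G=\operatorname{avg}\kappa_\pi\mathbb Q(hh^T\mathbb G_\pi-P\mathbb G).$$
Let $M\in\{I,B,P\mathbb Q\}$, and let $M'$ be a product of factors $\mathbb G,\mathbb Q,P$. We claim that, in either order of the arguments,
$$\mathcal T(\mathbb EM,M')=O_1(\varepsilon).\tag{S.13}$$

It suffices to bound $\mathcal T(ab^T-\mathbb QP\mathbb GM,M')$, where $a=\mathbb Qh$ and $b=M^T\mathbb G_\pi h$. By (S.11), the second term may be replaced by its $\pi$-version.

Put $a^\pi=\mathbb Q^\pi h$ and $b^\pi=M^{\pi T}\mathbb G^\pi h$. By (S.10) and $s^TG^\circ h=O_2(\sqrt n)$, both $a-a^\pi$ and $b-b^\pi$ are $O_2(1)$. Split $ab^T$ into four terms accordingly. The product of the two differences contributes $O_1(\varepsilon)$, by the first bound in (S.11).

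In the other three terms, replace $M'$ by $M'^\pi$ and then change the weights. This costs $O_1(\varepsilon)$, by the second bound in (S.11), Hölder's inequality, and $\|M'-M'^\pi\|_F=O_4(1)$.

Now $\mathcal T^\pi(\cdot,M'^\pi)=\langle\cdot,Z\rangle$, where $Z$ is independent of the pair and $\|Z\|_F\lesssim\varepsilon$. The two cross terms are $O_1(\varepsilon)$, because $Zb^\pi$ and $Z^Ta^\pi$ are $O_2(\varepsilon)$. What remains is the centered form $\langle\mathbb Q^\pi(hh^T-P)\mathbb G^\pi M^\pi,Z\rangle=O_2(\varepsilon)$. This proves (S.13).

**Step 5: conclusion.** The errors in (S.12) and (S.13) are analytic in $\mathfrak m$. By the mean value property, their suprema over $\{\Im\mathfrak m\gtrsim1,\ |\mathfrak m|\lesssim1\}$ are also $O_1(\varepsilon)$. We may therefore set $\mathfrak m=\hat{\mathfrak m}$. Then $\mathbb E=\mathbb Q-\mathbb G$, so (S.13) replaces each $\mathbb G$ in $\mathcal D$ by $\mathbb Q$.

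Put
$$\Lambda(\mathfrak m)=N^{-1}\sum_k\operatorname{tr}\Xi_k\partial_k\{T(I+\mathfrak mT)^{-2}\}.$$
By the termwise bound of Step 2, $\Lambda$ and $\Lambda'$ are $O(\varepsilon\sqrt n)$. Since $\omega QB=\mathfrak mT(I+\mathfrak mT)^{-2}$, and $\bar\kappa-\hat\omega=O_1(n^{-1/2})$, we obtain
$$\mathcal E(B)=\mathcal E^{\mathrm w}(I)/(1+\hat{\mathfrak m})+\hat{\mathfrak m}\Lambda(\hat{\mathfrak m})+O_1(\varepsilon).$$

As $|\mathcal E(B)|\lesssim n$, this implies $|\mathcal E(B)|^2/N=O_1(\varepsilon)$. By (S.3)–(S.4), $\hat{\mathfrak m}-\underline s_T=O_1(n^{-1/2})$ and
$$N(\hat{\mathfrak m}-\underline s_T)=-\frac{\underline s_T'\,\mathcal E^{\mathrm w}(I)}{\hat{\mathfrak m}(1+\hat{\mathfrak m})}-\underline s_T'\Lambda(\underline s_T)+O_1(\varepsilon).$$

The differences $\hat{\mathfrak m}-\hat{\mathfrak m}^{\mathrm w}$, $\underline s_T-\underline s_I$ and $\underline s_T'-\underline s_I'$ are $O(\|[u-1]\|_F/\sqrt n)=O_2(\varepsilon)$. This follows from the resolvent identity, (S.3) and Cauchy's formula. Applying (S.3)–(S.4) in the white case, the first term on the right is therefore $N(\hat{\mathfrak m}^{\mathrm w}-\underline s_I)+O_1(\varepsilon)$.

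For $g=(x-z)^{-1}$, the left side is $\operatorname{tr}g(TS)-\Phi_g(T)$, and $N(\hat{\mathfrak m}^{\mathrm w}-\underline s_I)=W_0(g)$. Differentiating $z_T(\underline s_T)=z$ gives
$$\partial_t\Phi_g(A(I+t\Xi_k)A^T)|_{t=0}=-\underline s_T'\operatorname{tr}\Xi_kT(I+\underline s_TT)^{-2}.$$
It also shows that $\partial_k\underline s_T$ and $\partial_k\underline s_T'$ are $O(|\tilde\gamma_k|/n)$. Hence $\Lambda_g(v)=-\underline s_T'\Lambda(\underline s_T)+O(\varepsilon)$. The Helffer–Sjöstrand formula completes the proof. ∎

*Details for Example 3.* Let $\bar{\mathfrak m}$ solve $Ez_T(\bar{\mathfrak m})=z$. Then $e=z_T(\bar{\mathfrak m})-z$ is $N^{-1}$ times a sum of $p/3$ bounded centered i.i.d. variables. By (S.3), $N(\underline s_T-\bar{\mathfrak m})=-N\bar{\mathfrak m}'e+O_1(1)$. Also $\underline s_T'\Lambda(\underline s_T)=\bar{\mathfrak m}'\Lambda(\bar{\mathfrak m})+O_1(1)$. Finally, $\Lambda(\bar{\mathfrak m})$ is a sum of independent terms of size $O(n^{-1/2})$, so its variance is bounded. Integrating in $z$ gives the stated representation.
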